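# Freezing and Sign Reversal in the Mimicking Markov Chain for Portfolio Credit Risk

Claude

*Autonomous unpublished manuscript*

Particle methods for portfolio credit risk are often run on a Markov chain that mimics the fixed-time distributions of the default process, and they reward paths on which defaults come early. We ask whether early defaults lead to large losses in this chain when the $n$ firms share a Feller factor. In an exchangeable portfolio without contagion, under a restriction on the factor parameters, any number of defaults much larger than $\sqrt n$ decides the rank of the loss at a fixed horizon. For heterogeneous portfolios with contagion coefficients of order $1/n$, we compute the limiting correlation of the losses at times $s\le t$, as long as $o(n^{5/6})$ firms have defaulted. Suppose the factor loadings stay away from the eigenvectors of the contagion matrix and many more than $n^{3/4}$ firms have defaulted by time $s$. Then the correlation is $\cos(\sqrt{5/12}\,\log(t/s))$, whatever the parameters. It equals $-1$ at $t/s\approx130$. In this regime, at any fixed tail level $\alpha$, the standard exponential resampling weights cannot improve on direct Monte Carlo. We construct weights whose asymptotic relative variance is $O(\log^2(1/\alpha))$ as $n\to\infty$.

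*Subject classifications:* portfolio credit risk; Markovian projection; rare-event simulation.

## 1. Introduction

Deng et al. (2012) estimate the probability of a large portfolio loss in two steps. They first replace the default process by the mimicking Markov chain of Giesecke et al. (2010), which has the same distribution at each fixed time. They then apply sequential importance sampling and resampling (SISR) to this chain, with weights designed to favor paths that default early. The interacting particle schemes of Del Moral and Garnier (2005) and Carmona and Crépey (2010) select paths on the same principle.

The first step preserves marginal distributions, but the second relies on dependence across time. This paper asks whether the two are compatible: *in the mimicking chain, do early defaults lead to large losses?* The issue does not arise in the experiments of Deng et al. (2012). Their risk factors are independent across firms, so the chain has the same path law as the original model. We add one common factor and find two effects that the original model does not have.

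The first is *freezing*. In the exchangeable factor model of §3, the chain commits to the rank of its final loss during the first $\sqrt n$ or so defaults. The second is *sign reversal*. In the heterogeneous model of §4, the standardized loss rotates in logarithmic time at the frequency $\sqrt{5/12}$. The paths with the largest losses at $T$ are then those with the fewest defaults at $T/130$. Both effects give lower bounds on the variance of resampling schemes.

The mimicking construction goes back to Gyöngy (1986); see Brunick and Shreve (2013) and, for credit portfolios, Cont and Minca (2013). It is well known that mimicking changes path laws. This is one motive for the stochastic local intensity models of Alfonsi et al. (2016) and Larsson and Long (2024). The closest precedent for freezing is the Markov-quantile process of Boubel and Juillet (2022), which represents a one-dimensional continuity equation by a process that keeps its rank when the marginals have no atoms. The large-portfolio theorems of Giesecke et al. (2015) and Spiliopoulos et al. (2014) concern the original model. We know of no earlier computation of the large-portfolio dependence of the mimicking chain, and no earlier statement of the reversal. Our tools include the forward–backward decomposition of Lyons and Zheng (1988), the van Trees inequality, and the variance formula of Chan and Lai (2011).

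Section 2 sets up the model. Sections 3 and 4 treat exchangeable and heterogeneous portfolios. Section 5 draws the consequences for resampling, and §6 concludes. The appendix proves a filtering estimate.

## 2. The Portfolio and Its Mimicking Chain

Let $N^i$ be the default indicator of firm $i$, with intensity $\lambda^i(1-N^i)$, and let $L=\sum_iN^i$. The mimicking chain $M\in\{0,1\}^n$ starts at $0$, and its $i$th component jumps at rate
$$\pi^i(t,B)=\mathbb E\big(\lambda^i_t(1-N^i_t)\mid N_t=B\big).\tag{1}$$
For each $t$, $M_t$ and $N_t$ have the same law (Giesecke et al. 2010, Proposition 3.1). Let $J=\sum_iM^i$, let $T_k$ be its $k$th jump time, and let $\hat J_t$ be $J_t$ standardized to mean zero and variance one.

We consider the intensities
$$\lambda^i_t=h_i(t)+c_iX_t+\sum_j\beta_{ij}N^j_t,\qquad dX_t=\kappa(\theta-X_t)\,dt+\sigma\sqrt{X_t}\,dW_t.\tag{2}$$
The constants $\kappa,\theta,\sigma,X_0$ are positive and do not depend on $n$. Given $X$, the process $N$ is a Markov chain with rates (2). Independent firm-specific Feller factors can be absorbed into the $h_i$ without changing the law of $N$. Thus (2) is the model of Deng et al. (2012, §6.1) with a common factor added.

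**Assumption 1.** *For a constant $C_0$ independent of $n$, each $h_i$ is $C_0$-Lipschitz with values in $[1/C_0,C_0]$. Moreover $0\le c_i\le C_0$, $\bar c:=n^{-1}\sum_ic_i\ge1/C_0$, and $0\le\beta_{ij}\le C_0/n$.*

The letter $C$ denotes constants independent of $n$. We write $u\ll v$ if $u/v\to0$ as $n\to\infty$. The symbol $O_q(r)$ denotes a random quantity with $L^q$ norm at most $Cr$, and $o_2(1)$ one that tends to zero in $L^2$.

## 3. Exchangeable Portfolios

If the law of $N$ is invariant under permutations of the firms, then $J$ is itself a Markov chain. Let $p_k(t)=\mathbb P(J_t=k)$, and define the rank
$$U_t=\sum_{k<J_t}p_k(t)+\tfrac12p_{J_t}(t).$$
Our first result does not use the model (2). It shows that a Markov loss process with widely spread marginals can hardly change its rank.

**Theorem 1.** *Let $J$ be a Markov chain on $\{0,\dots,n\}$ with unit upward jumps. Suppose that on $[s,t]$ its rates $\pi(u,k)$ are integrable and every $p_k$ is positive. With $\varphi_k(u)=\pi(u,k)p_k(u)$,*
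$$\mathbb E(U_t-U_s)^2\le\frac12\int_s^t\sum_{k<n}\varphi_k\,(p_k^2+p_{k+1}^2)\,du\le\int_s^t\max_kp_k(u)^2\,d\,\mathbb EJ_u.\tag{3}$$

*Proof.* Put $\varphi_{-1}=\varphi_n=0$. While $J=k$, the rank has derivative $-(\varphi_{k-1}+\varphi_k)/2$. At a jump from $k$ it increases by $(p_k+p_{k+1})/2$. Hence $2(U_t-U_s)=A_++A_-$, where
$$A_+=\int_s^tp_{J_{u-}}(u)\,dJ_u-\int_s^t\varphi_{J_u}(u)\,du,\qquad A_-=\int_s^tp_{J_u}(u)\,dJ_u-\int_s^t\varphi_{J_u-1}(u)\,du.$$
The term $A_+$ is a martingale increment with variance $\int\sum_k\varphi_kp_k^2$. The time-reversed chain jumps from $k$ to $k-1$ at rate $\varphi_{k-1}/p_k$. So $A_-$ is a martingale increment for the reversed chain, with variance $\int\sum_k\varphi_{k-1}p_k^2$. Now use $(A_++A_-)^2\le2A_+^2+2A_-^2$ and $\sum_k\varphi_k=d\,\mathbb EJ_u/du$. ∎

**Corollary 1.** *Under Assumption 1, let $h_i=h$ and $c_i=c$ be the same for all $i$ and $n$, and let $\beta=0$. Suppose $2\kappa\theta\ge\sigma^2$ and $4c\sigma^2\le\kappa^2$. For fixed $T$ and all $0<s\le T$,*
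$$\mathbb E(U_T-U_s)^2\le C/(ns^2).$$

*Proof.* We use the gamma expansion of Glasserman and Kim (2011, Theorem 2.2). Given $X_t$, the integral $\int_0^tX$ has an independent summand $\gamma^{-1}\mathrm{Gamma}(P+2\kappa\theta/\sigma^2)$. Here $\gamma=(\kappa^2t^2+4\pi^2)/(2\sigma^2t^2)$, and $P$ is Poisson with mean $16\pi^2(X_0+X_t)/(\sigma^2t(\kappa^2t^2+4\pi^2))$.

A gamma density with shape $r\ge1$ is at most $Cr^{-1/2}$. Therefore $\Lambda_t=\int_0^t(h+cX)$ has a density bounded by $d_t=Ct^{-3/2}$, where we take $d_t\ge1$. For $k<n$,
$$p_k(t)\le d_t\int_0^\infty\binom nk(1-e^{-y})^ke^{-(n-k)y}\,dy=\frac{d_t}{n-k}.$$
Hence $p_k$ and $p_{k+1}$ are both at most $2d_t/(n-k)$. Also $\varphi_k=(n-k)\mathbb E(\lambda_t;L_t=k)$, and $n-L_t$ is binomial given $X$. The middle expression in (3) therefore has integrand at most
$$8d_t^2\,\mathbb E\frac{\lambda_t}{n-L_t+1}\le\frac{8d_t^2}{n}\,\mathbb E\big(\lambda_te^{\Lambda_t}\big).$$
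The last expectation is bounded, because $\mathbb E\exp(u\int_0^TX)<\infty$ for $u\le\kappa^2/(2\sigma^2)$. Integrate over $[s,T]$. ∎

Thus the rank at $T$ is settled at any time $s\gg n^{-1/2}$, when of order $ns$ firms have defaulted.

## 4. Heterogeneous Portfolios

### 4.1. Regime and Result

As in Deng et al. (2012), we now let the number of defaults be large but $o(n)$. Let $\ell_i=h_i(0)+c_iX_0$ and $\sigma_0=\sigma\sqrt{X_0}$. Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i/\ell_i$, and define
$$a=\sigma_0\langle c,c\rangle^{1/2},\qquad b=\sigma_0\operatorname{dist}(\beta c,\mathbb Rc).$$
The number $b$ vanishes exactly when $c$ is an eigenvector of $\beta$.

**Assumption 2.** *Either $b=0$ for all $n$, or $b\ge1/C_0$ for all $n$.*

The second case holds, for example, for two equal groups with different loadings and $\beta_{ij}=1/n$ for $i\ne j$. Put
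$$\omega=\sqrt{5/12},\qquad z_t=\frac{nb^2t^4}{320},\qquad F(z)={}_2F_1\Big(\frac{i\omega}4,-\frac{i\omega}4;\frac58;-z\Big).$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $0<s\le t$ depend on $n$, with $n^{-1/2}\ll t\ll n^{-1/6}$.*

*(a) Freezing. If $z_t\to0$, then*
$$\operatorname{Var}\mathbb E(\hat J_t\mid M_s)=\Big(1+\frac3{a^2ns^2}\Big)^{-1/2}+o(1).$$

*(b) Transition. If $s\gg n^{-1/2}$ and $z_s\to0$, then $\operatorname{Corr}(J_s,J_t)=F(z_t)+o(1)$.*

*(c) Rotation. If $z_s\to\infty$, then $\operatorname{Var}\mathbb E(\hat J_t\mid M_s)\to1$ and*
$$\operatorname{Corr}(J_s,J_t)=\cos\big(\omega\log(t/s)\big)+o(1).$$
*If also $t/s$ converges to a finite limit, then $(\hat J_s,\hat J_t)$ has a bivariate normal limit with the limiting correlation.*

In (c), the correlation vanishes at $t/s=e^{\pi/2\omega}\approx11.4$ and equals $-1$ at $t/s=e^{\pi/\omega}\approx130$. In the original model, Lemma 1 below gives, for $n^{-1/2}\ll s\le t\ll1$,
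$$\operatorname{Corr}(L_s,L_t)=\tfrac12(3-s/t)\sqrt{s/t}+o(1),$$
and the leading term is always positive.

### 4.2. Linearization

This subsection concerns the original model, with $0<t\le1$. Write
$$\sigma_0c=ae^1,\qquad\sigma_0\beta c=a'e^1+be^2,$$
with $e^1,e^2$ orthonormal. Their entries and $a'$ are bounded, and $a$ is bounded above and away from zero. When $b=0$, omit $e^2$ and the second coordinate of every vector in $\mathbb R^2$ below.

Let $Y=X-X_0$ and $I_t=\int_0^tY$. Standard moment bounds give $\sup_{u\le t}|Y_u|=O_q(\sqrt t)$ and $Y_t=\sigma_0W_t+O_q(t)$. Define deterministic functions by
$$\dot\nu_i=(1-\nu_i)\mu_i,\qquad\mu_i=h_i+c_iX_0+(\beta\nu)_i,\qquad\nu(0)=0.$$
Then $\nu_i=O(t)$, $\mu_i=\ell_i+O(t)$, and $1-\nu_i\ge1/C$. Put $D^i=(N^i-\nu_i)/(1-\nu_i)$, and let $m^i$ be the compensated martingale of $N^i$. Then $|D^i|\le C$ and
$$dD^i=(1-D^i)\rho^i\,dt+\frac{dm^i}{1-\nu_i},\qquad\rho^i:=\lambda^i-\mu_i=c_iY+\sum_j\beta_{ij}(1-\nu_j)D^j.\tag{4}$$

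**Lemma 1.** *Let $\delta_t=t^{5/2}+\sqrt{t/n}$ and $q\ge2$. Uniformly over deterministic $w\in[-1,1]^n$,*
$$n^{-1}w\cdot D_t=O_q(t^{3/2}+n^{-1/2}),\qquad n^{-1}w\cdot(D_t-cI_t)=O_2(\delta_t).$$

*Proof.* Let $\phi(t)=\sup_w\|n^{-1}w\cdot D_t\|_q$. Then $\|\rho^i_t\|_q\le C(\sqrt t+\phi(t))$. The martingale part of $n^{-1}w\cdot D$ has quadratic variation at most $CL_t/n^2\le C/n$. The Burkholder and Gronwall inequalities give the first bound.

The drift of $D^i-c_iI$ is $(1-D^i)(\rho^i-c_iY)-c_iD^iY$. By the first bound with $q=4$, the $w$-average of this drift is $O_2(t^{3/2}+n^{-1/2})$. The martingale part is $O_2(\sqrt{t/n})$, because $\mathbb EL_t\le Cnt$. ∎

In particular,
$$\rho^i_t=c_iY_t+(\beta c)_iI_t+O_2(\delta_t),\qquad L_t/n=n^{-1}\textstyle\sum_i\nu_i(t)+\bar cI_t+O_2(\delta_t).\tag{5}$$

Define $Z_t=(\langle e^1,D_t\rangle,\langle e^2,D_t\rangle)'$, an affine function of $N_t$. Lemma 1 gives $Z^1_t=aI_t/\sigma_0+O_2(\delta_t)$. Substitute (5) into (4), and bound the products of $Y$ or $I$ with averages of $D$ by Lemma 1 with $q=4$. The drift of $Z^j$ becomes
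$$\langle e^j,c\rangle Y+\langle e^j,\beta c\rangle I+O_2\big(t^2+\sqrt{t/n}\big).$$
With $\iota=(1,0)'$, this says
$$dZ=(AZ+aW\iota+r)\,dt+dS,\qquad A=\begin{pmatrix}0&0\\b/a&0\end{pmatrix},\tag{6}$$
where $r^1=O_2(t+\sqrt{t/n})$ and $r^2=O_2(t^2+\sqrt{t/n})$. The martingale $S$ is orthogonal to $W$ and has jumps of size $O(1/n)$. Since $\lambda^i_t(1-N^i_t)=\ell_i+O_1(\sqrt t)$, its predictable covariation satisfies
$$d\langle S\rangle_t/dt=n^{-1}\big(\mathrm{Id}+O_1(\sqrt t)\big).\tag{7}$$

Let $Z^G$ solve (6) from $0$, with $r=0$ and with $S$ replaced by $n^{-1/2}B$, where $B$ is a Brownian motion independent of $W$. Its covariance $\Sigma_t$ and the vector $\gamma_t=\operatorname{Cov}(Z^G_t,W_t)$ are given by
$$\Sigma_{11}=\frac{a^2t^3}3+\frac tn,\qquad\Sigma_{12}=\frac ba\Big(\frac{a^2t^4}8+\frac{t^2}{2n}\Big),$$
$$\Sigma_{22}=\frac{b^2}{a^2}\Big(\frac{a^2t^5}{20}+\frac{t^3}{3n}\Big)+\frac tn,\qquad\gamma_t=\Big(\frac{at^2}2,\frac{bt^3}6\Big)'.$$
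Write $\Sigma_t=Q_tQ_t'$ with $Q_t$ lower triangular and positive on the diagonal, and put $\xi_t=Q_t^{-1}Z_t$. Bounding the factor and noise parts of $\Sigma_t$ separately from below gives
$$|Q_t^{-1}v|\le C\Big(\frac{|v_1|}{\sqrt{t^3+t/n}}+\frac{|v_2|}{\sqrt{t^5+t/n}}\Big).\tag{8}$$
Hence $Q_t^{-1}r_t=O_2(t^{-1/2})$, and deleting $r$ from (6) changes $\xi_t$ by $O_2(\sqrt t)$. Together with (7), this yields the following fact.

**(M)** *The first and second moments of $(W_t/\sqrt t,\xi_t)$ agree with those of $(W_t/\sqrt t,Q_t^{-1}Z^G_t)$ up to $O(\sqrt t)$.*

The rates (1) condition on the entire vector $N_t$, so a moment approximation is not enough. The next lemma, proved in the appendix, shows that $Z_t$ carries essentially all the information in $N_t$ about the current value of the factor.

**Lemma 2.** *With $\varepsilon_t=t^{1/4}+\sqrt n\,t^3$,*
$$\mathbb E(W_t\mid N_t)=\gamma_t'\Sigma_t^{-1}Z_t+O_2\big(\sqrt t\,\varepsilon_t^{1/4}\big).$$

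### 4.3. Proof of Theorem 2

*Step 1: Dynamics of the chain.* From now on, $Z$ and $\xi$ are evaluated along $M$, and $S$ is the martingale part of $Z$ under $M$. By (1), the drift of $Z$ at a given state is the conditional expectation of the drift in (6) given that state. Lemma 2 and (8) therefore give
$$dZ=(KZ+\tilde r)\,dt+dS,\qquad K=A+a\iota\gamma'\Sigma^{-1},\qquad Q_t^{-1}\tilde r_t=O_2(\varepsilon_t^{1/4}/t).$$
The bound transfers from $N$ to $M$ because $\tilde r_t$ is a function of the current state. For the same reason, and by Jensen's inequality, (7) still holds.

Differentiating the covariance of $Z^G$ gives $\dot\Sigma=K\Sigma+\Sigma K'+\mathrm{Id}/n$. So the drift matrix $G=Q^{-1}KQ-Q^{-1}\dot Q$ of $\xi$ satisfies
$$G+G'=-H,\qquad H=Q^{-1}(Q^{-1})'/n.\tag{9}$$
Its propagator $R(t,s)$ is therefore a contraction, and errors do not grow. Since $\int_0^t\varepsilon_u^{1/4}\,du/u\le C\varepsilon_t^{1/4}$,
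$$\xi_t=R(t,s)\xi_s+\int_s^tR(t,u)Q_u^{-1}\,dS_u+O_2(\varepsilon_t^{1/4}).\tag{10}$$

For $n^{-1/2}\ll t\ll1$ we have $\delta_t\ll t^{3/2}$. Then (5) and (M) give $\hat J_t=\xi^1_t+o_2(1)$, with a standard normal limit. Combining this with (10) and (M), we obtain
$$\operatorname{Var}\mathbb E(\hat J_t\mid M_s)=|R(t,s)'\iota|^2+o(1),\qquad\operatorname{Corr}(J_s,J_t)=R_{11}(t,s)+o(1),\tag{11}$$
the second provided $s\gg n^{-1/2}$.

*Step 2: The matrix $G$.* Let $g=\Sigma_{12}/\Sigma_{11}=O(bt)$ and $\Delta=\Sigma_{22}-g\Sigma_{12}$. The matrices $Q^{-1}AQ$ and $Q^{-1}\dot Q$ are lower triangular. This determines $G_{12}$, and (9) gives the other entries:
$$G_{11}=-\frac1{2n\Sigma_{11}},\quad G_{12}=\frac{a(\gamma_2-g\gamma_1)}{\sqrt{\Sigma_{11}\Delta}},\quad G_{21}=-G_{12}+O(1),\quad G_{22}=-\frac{1+g^2}{2n\Delta}.$$
We repeatedly use Duhamel's formula in the following form. If two drift matrices generate contractions, their propagators differ in norm by at most the integral of the norm of their difference.

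*Step 3: Part (a).* We have $|G_{12}(u)|\le Cb\sqrt n\,u$. So the off-diagonal entries of $G$ change $R(t,s)$ by $O(\sqrt{z_t}+t)$. Direct integration gives
$$\exp\int_s^tG_{11}=\frac{\psi(s)}{\psi(t)},\qquad\psi(u)=\Big(1+\frac3{a^2nu^2}\Big)^{-1/4}.$$
Since $\psi(t)\to1$, part (a) follows from (11). If $b=0$, this also proves (b), so assume from now on that $b>0$.

*Step 4: Parts (b) and (c).* Let $y=1/(nu^2)\le1$. At time $u$,
$$g=\frac{3bu}{8a}(1+O(y)),\quad\Delta=\frac un(1+z_u)(1+O(u^2)),\quad\gamma_2-g\gamma_1=-\frac{bu^3}{48}(1+O(y)).$$
Here we used $\frac1{20}-\frac3{64}=\frac1{320}$ and $\frac16-\frac3{16}=-\frac1{48}$. Since $\sqrt{3\cdot320}/48=\omega$, it follows that
$$G(u)=G^\circ(u)+O\Big(1+\frac1{nu^3}\Big),\qquad G^\circ(u)=\frac1u\begin{pmatrix}0&-\omega\sqrt{q}\\\omega\sqrt{q}&-(1-q)/2\end{pmatrix},\qquad q=\frac{z_u}{1+z_u}.$$
For $s\gg n^{-1/2}$, we may thus replace $R$ by the propagator of $G^\circ$ with error $o(1)$.

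Let $\vartheta=z\,d/dz$, so that $u\,d/du=4\vartheta$. The hypergeometric equation for $F$ is
$$\vartheta(\vartheta-\tfrac38)F+z(\vartheta^2+\omega^2/16)F=0.$$
Using $\vartheta q=q(1-q)$, this equation says that $\chi(u)=\big(F,\,-4\vartheta F/(\omega\sqrt q)\big)'$, evaluated at $z_u$, solves $\dot\chi=G^\circ\chi$. Moreover $\chi(s)=\iota+O(\sqrt{z_s})$. By contraction, $R(t,s)\iota=\chi(t)+o(1)$ when $z_s\to0$. This proves (b).

If $z_s\to\infty$, replacing $q$ by $1$ costs $O(1/z_s)$. So $R(t,s)$ is, up to $o(1)$, the rotation through the angle $\omega\log(t/s)$. This gives the first two claims of (c), and also
$$\hat J_t=\xi^1_s\cos(\omega\log(t/s))-\xi^2_s\sin(\omega\log(t/s))+o_2(1).$$
Finally, $\sqrt{s/n}\ll s^{5/2}$, so in the original model $S$ contributes $o_2(1)$ to $\xi_s$. Thus $\xi_s$ is asymptotically standard normal, which gives the last claim. ∎

### 4.4. Discussion

The reversal has a simple informal explanation. Once $z_t$ is large, the list of defaulted firms reveals two numbers: the direct effect $I_t$ of the factor, and its second-round effect $y_t=\int_0^tI$. The chain replaces the factor by its regression on these two numbers, which is $4I_t/t-20y_t/(3t^2)$. The resulting equation
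$$\ddot y=\frac{4\dot y}t-\frac{20y}{3t^2}$$
has solutions $t^{5/2\pm i\omega}$. The model parameters determine when the second number becomes visible, but they do not enter this equation.

The two effects appear at very different portfolio sizes. Take identical firms with a 2% intensity and 60% relative factor volatility. For $n=10{,}000$, the freezing time $\sqrt{3/(a^2n)}$ is about 0.2 years, or 41 expected defaults. By contrast, $z_{T/12}\ge1$ requires $nb^2T^4>6\times10^6$. The reversal is a structural property of the construction, and we do not expect it to be visible in a 125-name index.

## 5. Consequences for Resampling

Let $\mathcal E=\{J_T\ge x\}$, where $x=x_n$ is chosen so that $\alpha_n=\mathbb P(\mathcal E)\to\alpha$ for a fixed $\alpha\in(0,\Phi(-1)]$. Here $\Phi$ is the standard normal distribution function. Consider SISR with $m$ particles that evolve according to the law of $M$ and are stopped at $T$. Bootstrap resampling with positive weights takes place at prescribed times or at prescribed default counts. A *stage* ends at each resampling, and the last one ends at $T$.

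Let $\Pi_j$ be the product of a path's weights through stage $j$, with $\Pi_0=1$. Let $f_j$ be the conditional probability of $\mathcal E$ given the path through stage $j$. By Chan and Lai (2011, (2.10)–(2.12)), the estimator $\hat\alpha$ has conditional mean $m^{-1}\sum f_1$ given the first-stage particles. Moreover, $\sqrt m(\hat\alpha-\alpha_n)$ has a normal limit as $m\to\infty$, with variance
$$\varsigma^2=\sum_j\Big(\mathbb E(\Pi_{j-1})\,\mathbb E(f_j^2/\Pi_{j-1})-\alpha_n^2\Big),\tag{12}$$
provided this sum is finite. Each summand is nonnegative by the Cauchy–Schwarz inequality. Direct Monte Carlo has variance $\alpha_n(1-\alpha_n)$ per trial.

Put $t_*=n^{-1/2}$ if $b=0$, and $t_*=n^{-1/4}$ otherwise.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $t_*\ll T\ll n^{-1/6}$.*

*(a) Suppose the first resampling occurs at a time $s\gg t_*$, or at the $k$th default with $k\gg nt_*$. Then, for all weights and all $m=m_n$, both $\varsigma^2$ and $m\operatorname{Var}\hat\alpha$ are at least $\alpha(1-\alpha)-o(1)$. This also holds for fixed $T$ in the setting of Corollary 1.*

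*(b) Let $b>0$ and $12\le T/s\le1400$. Suppose the scheme resamples at time $s$ with a cumulative weight that is a nondecreasing function of $J_s$. Alternatively, suppose it resamples at default $k=\lceil\mathbb EJ_s\rceil$ with a cumulative weight that is a nonincreasing function of $T_k\wedge T$. Whatever the scheme does at other stages, $\varsigma^2\ge\alpha(1-\alpha)-o(1)$.*

*(c) There is a scheme that resamples only at times $O(t_*)$ and satisfies*
$$\limsup_{n\to\infty}\varsigma^2\le600\,\alpha^2\log^2(1/\alpha).$$

When $b>0$, parts (a) and (b) cover the interacting particle weights $\exp\{\delta(J_{t_j}-J_{t_{j-1}})\}$ for every $\delta\ge0$ and every uniform time grid. They also cover the weights $\exp\{-\delta(T_k-T_{k-1})\}$ applied at every default, which underlie the efficiency proof of Deng et al. (2012, (20)). No tuning of $\delta$ lets these schemes beat direct Monte Carlo in the limit.

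*Proof.* (a) Let $t_*\ll s\le T$. By Theorem 2(a) or (c), or by Corollary 1, there are events determined by $M_s$ that differ from $\mathcal E$ with probability $o(1)$. Here we use that $\hat J_T$, or $U_T$ in the case of Corollary 1, has a continuous limit law.

For resampling at default $k$, choose $s$ with $t_*\ll s\ll k/n$. Then $\mathbb P(T_k\le s)\le Cns/k\to0$. In either case $f_1-1_{\mathcal E}\to0$ in $L^2$, so $\operatorname{Var}f_1\to\alpha(1-\alpha)$. This variance is the first term of (12), and it is a lower bound for $m\operatorname{Var}\hat\alpha$.

(b) Let $\Pi$ and $f$ refer to the specified stage. As in (a), $f-1_{\mathcal E}\to0$ in $L^2$. Fix $\epsilon>0$. We claim that
$$\mathbb P(\mathcal E\mid\Pi>w)\le\alpha+o(1),\tag{13}$$
uniformly over the $w$ with $\mathbb P(\Pi>w)\ge\epsilon$.

It suffices to consider subsequences along which $T/s$ and $\mathbb P(\Pi>w)$ converge. If the latter tends to $1$, the claim is clear. Otherwise the level set has the form $\{J_u\ge j\}$ up to a null set, with $u/s\to1$; in the second alternative this follows from $T_k/s\to1$ in probability. By Theorem 2(c), $(\hat J_u,\hat J_T)$ has a normal limit. Its correlation is nonpositive, because $\omega\log(T/s)\in(\pi/2,3\pi/2)$. This proves (13).

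Remove from $\mathcal E$ all the nested level sets of probability less than $\epsilon$, and call the result $\mathcal E'$. Then $\mathbb P(\mathcal E')\ge\alpha_n-\epsilon$. Integrating over $w$ and using (13) gives $\mathbb E(\Pi;\mathcal E')\le(\alpha+o(1))\,\mathbb E\Pi$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\Pi)\,\mathbb E(f^2/\Pi)\ge\frac{\mathbb E(\Pi)\,\mathbb E(f;\mathcal E')^2}{\mathbb E(\Pi;\mathcal E')}\ge\frac{(\alpha-\epsilon)^2}\alpha-o(1).$$
By Jensen's inequality, the left side minus $\alpha_n^2$ is at most the term of (12) for the following stage. Let $\epsilon\to0$.

(c) Put $y=\Phi^{-1}(1-\alpha)\ge1$ and $r=\lceil y^2\rceil$. By (9), the function $v(t)=|R(T,t)'\iota|^2$ increases continuously to $v(T)=1$. It tends to $0$ as $t\downarrow0$, because $H_u\ge\mathrm{Id}/(Cu)$ for $u\le n^{-1/2}$.

Define $t_j$ by $v(t_j)=j/r$, and let $\Theta_j=\iota'R(T,t_j)\xi_{t_j}$. Steps 3 and 4 of §4.3 show that $v(t)\to1$ whenever $t\gg t_*$. Hence $t_{r-1}=O(t_*)$. By (10) with $s\downarrow0$,
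$$\Theta_j=\mathcal M_{t_j}+o_2(1),\qquad\mathcal M_t=\int_0^t\iota'R(T,u)Q_u^{-1}\,dS_u.$$
By (7) and (9), $\langle\mathcal M\rangle_t=v(t)+O_1(\sqrt T)$.

The integrand is $O(n^{3/4})$. For $u\ge n^{-1/2}$ this follows from (8). For smaller $u$, use in addition that $|K_u|\le C(1+nu)$, so that the propagator of $K$ is bounded on $[0,n^{-1/2}]$. Thus the jumps of $\mathcal M$ are $O(n^{-1/4})$.

The martingale central limit theorem (Jacod and Shiryaev 2003, Theorem VIII.3.33) shows that $(\Theta_j)$ converges to a Brownian motion sampled at the times $j/r$. It also applies to $\mathcal M_T-\mathcal M_{t_j}$ conditionally on any event that is known at $t_j$ and has probability bounded below. Therefore
$$f_j-\Phi\big((\Theta_j-y)/\sqrt{1-j/r}\big)\to0$$
in probability, with the indicator of $\{\Theta_r>y\}$ in place of $\Phi$ for $j=r$.

Resample at $t_1,\dots,t_{r-1}$ with cumulative weights
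$$\Pi_j=\exp\{y\tilde\Theta_j-y^2j/(2r)\},$$
where $\tilde\Theta_j$ is $\Theta_j$ clipped at a fixed level. Let $n\to\infty$, and then let the clipping level grow. By dominated convergence, (12) tends to its value for Brownian motion.

For Brownian motion we argue as in Chan and Lai (2011, Example 1). We have $\mathbb E\Pi_j=1$, and Chernoff's bound gives $f_j\le e^{-y^2/2}\Pi_j$. Also $\mathbb E(\Pi_j^2/\Pi_{j-1})=e^{y^2/r}\le e$. The limit of (12) is therefore at most $re^{1-y^2}$. Since $e^{-y^2}\le8\pi y^2\alpha^2$, $r\le2y^2$ and $y^2\le2\log(1/\alpha)$, it is at most $64\pi e\,\alpha^2\log^2(1/\alpha)$. As $64\pi e<600$, a sufficiently large clipping level gives the claim. ∎

## 6. Conclusion

The mimicking chain reproduces the probability of a large loss, but with a common factor it reaches that loss by a different route. In the regimes studied here, the outcome is decided within the first $n^{1/2}$ or $n^{3/4}$ defaults, and it can depend on the early loss with the wrong sign. Resampling weights must therefore be derived from the chain's own dynamics.

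Theorem 3 keeps $\alpha$ fixed as $n\to\infty$, as in value-at-risk calculations, and does not address exponentially small probabilities. It does not conflict with the efficiency theorem of Deng et al. (2012), which assumes asymptotically constant rates. Part (b) does not cover their weights (14), which depend on the history of the rates. For heterogeneous portfolios, horizons of order $n^{-1/6}$ and longer remain open.

## Appendix

We prove Lemma 2 by matching an upper bound on the error of the linear estimator with a lower bound on the error of every estimator. We may assume that $\varepsilon:=\varepsilon_t$ is below a small constant, since otherwise the claim follows from (M). Put
$$V=(V_0,V_1,V_2)=\sigma_0^{-1}\Big(Y_t,\ I_t,\ \int_0^tI_u\,du\Big),\qquad v_t=t-\gamma_t'\Sigma_t^{-1}\gamma_t.$$
Since $V_0=W_t+O_2(t)$, fact (M) gives
$$\mathbb E(V_0-\gamma_t'\Sigma_t^{-1}Z_t)^2\le v_t+Ct^{3/2}.$$
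By orthogonality of conditional expectation, it suffices to show that
$$\mathbb E\big(V_0-\mathbb E(V_0\mid N_t)\big)^2\ge v_t-Ct\sqrt\varepsilon.\tag{14}$$

**A comparison model.** Define the Gaussian vector $V^G$ like $V$, with $W$ in place of $Y/\sigma_0$. Given $V^G$, let the indicators $N^G_i$ be independent, with $\mathbb P(N^G_i=0\mid V^G)=e^{-\Lambda_i(V^G)}$, where
$$\Lambda_i(v)=\max\Big\{\int_0^t\mu_i+\sigma_0\big(c_iv_1+(\beta c)_iv_2\big),\ \frac t{2C_0}\Big\}.$$
We claim that
$$d_{TV}\big((V,N_t),(V^G,N^G)\big)\le C\varepsilon.\tag{15}$$

First replace $\lambda^i$ by
$$\tilde\lambda^i=\max\{\mu_i+c_iY+(\beta c)_iI,\ 1/(2C_0)\},$$
which depends only on $X$. Since $\lambda^i\ge1/C_0$, (5) gives $\lambda^i_u-\tilde\lambda^i_u=O_2(\delta_u)$. The relative entropy of the original path law on $[0,t]$ with respect to the new one is at most
$$\sum_i\mathbb E\int_0^t\frac{(\lambda^i_u-\tilde\lambda^i_u)^2}{\tilde\lambda^i_u}\,du\le C(nt^6+t^2).$$
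By Pinsker's inequality, the replacement costs at most $C\varepsilon$ in total variation. The floor in $\tilde\lambda^i$ is inactive for all $i$ unless $\sup_{u\le t}|Y_u|>1/C$, an event of probability $O(t)$. When the floor is inactive, $\int_0^t\tilde\lambda^i=\Lambda_i(V)$.

It remains to show that $d_{TV}(V,V^G)\le Ct^{1/4}$. The process $\eta=2(\sqrt X-\sqrt{X_0})/\sigma$ has unit diffusion coefficient and a drift that is bounded near $0$. By Girsanov's theorem, stopped on leaving a neighborhood of $0$, its law on $[0,t]$ is within $C\sqrt t$ of Wiener measure. Also $Y/\sigma_0=\eta+\sigma^2\eta^2/(4\sigma_0)$.

After Brownian scaling, we must compare $\mathcal V(B+\tau B^2)$ with $\zeta=\mathcal V(B)$. Here $B$ is a Brownian motion on $[0,1]$, $\tau=O(\sqrt t)$, and
$$\mathcal V(B)=\Big(B_1,\ \int_0^1B_u\,du,\ \int_0^1(1-u)B_u\,du\Big).$$
We use finite-dimensional conditioning, as in Davydov et al. (1998). Write $B=\sum_j\zeta_jg_j+B^\perp$, where the $g_j$ are bounded deterministic functions, $B^\perp$ is independent of $\zeta$, and $\mathcal V(B^\perp)=0$. Given $B^\perp$, the vector $\mathcal V(B+\tau B^2)$ is a function $\Psi(\zeta)$. If $|\zeta|$ and $\|B^\perp\|_\infty$ are at most $\varrho=\tau^{-1/6}$, then
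$$|\Psi(\zeta)-\zeta|\le C\tau\varrho^2,\qquad|\nabla\Psi(\zeta)-\mathrm{Id}|\le C\tau\varrho.$$
So $\Psi$ is injective on this ball, and the nondegenerate Gaussian density $p$ of $\zeta$ satisfies
$$p(\Psi(\zeta))\det\nabla\Psi(\zeta)\ge(1-C\tau\varrho^3)\,p(\zeta).$$
The excluded events have Gaussian tails in $\varrho$. By a change of variables, the laws of $\Psi(\zeta)$ and $\zeta$ have overlap at least $1-C\sqrt\tau$. This proves (15).

**The lower bound in the comparison model.** We use the van Trees inequality (Gill and Levit 1995). For a Gaussian prior with covariance $\Gamma$ and an absolutely continuous likelihood with Fisher information $\mathcal I(v)$, every estimator of the first coordinate has mean square error at least the first diagonal entry of $(\Gamma^{-1}+\mathbb E\mathcal I)^{-1}$.

The information in $N_i^G$ in a direction $w$ is
$$\frac{(\partial_w\Lambda_i)^2}{e^{\Lambda_i}-1}\le\frac{(\partial_w\Lambda_i)^2}{\Lambda_i}.$$
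Since $\Lambda_i=\ell_it+O_1(t^{3/2})$ and $\Lambda_i\ge t/(2C_0)$, we have $\mathbb E\Lambda_i^{-1}\le(1+C\sqrt t)/(\ell_it)$. Summing over $i$ gives
$$w'(\mathbb E\mathcal I)w\le(1+C\sqrt t)\,\frac nt\big[(aw_1+a'w_2)^2+b^2w_2^2\big].$$
Apart from the factor $1+C\sqrt t$, this is the information in the Gaussian observation
$$\tilde Z=(aV_1^G+a'V_2^G,\ bV_2^G)'+n^{-1/2}B_t,$$
where $B$ is the Brownian motion that drives $Z^G$. For this observation, the van Trees bound equals $\operatorname{Var}(W_t\mid\tilde Z)$. By (8), $Q_t^{-1}(\tilde Z-Z_t^G)=O_2(t)$, so this conditional variance is $v_t+O(t^2)$. Hence every estimator of $V_0^G$ based on $N^G$ has mean square error at least $v_t-Ct^{3/2}$.

**Transfer to the original model.** Clip the function $\mathbb E(V_0\mid N_t=\cdot)$ at $\pm\sqrt t\,\varepsilon^{-1/4}$. Because $\mathbb EV_0^4\le Ct^2$, this raises its mean square error by at most $Ct\sqrt\varepsilon$. Apply the clipped function to $N^G$, and couple the two models maximally using (15). The event on which the coupling fails contributes at most $Ct\sqrt\varepsilon$ to the error in the comparison model. The preceding lower bound now gives (14). ∎
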